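# A sharp majority rule for feature screening under informative censoring with an unknown covariate-free copula

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Screening methods for right censored data usually require non-informative censoring. We instead link the survival and censoring times by an unknown smooth copula that does not vary with the covariates. The covariates are continuous, and both margins are smooth but otherwise unspecified. Call a feature relevant if it affects either time, and shared if it affects both. If fewer than half of the relevant features are shared, then, under a nondegeneracy condition, the active set is identified. So are the conditional survival quantiles, up to a common relabelling of their levels. The shared features need not be known. The fraction one half is sharp, although for generic infinitely smooth models one feature affecting only censoring suffices. With boundedly many relevant features and uniform regularity bounds, we obtain model-free sure screening for $\log p=o(n)$. We also give a fast marginal method for a known covariate density, monotone effects and monotone single-index censoring, which may be dense. It recovers the active set exactly from signals of order $\Gamma\sqrt{\log p/n}$, where $\Gamma$ is a ratio of censoring coefficients. This order is minimax optimal for standard normal covariates in the sparse regime.

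**KEYWORDS** Dependent censoring; identifiability; quantile effect; redistribution of mass; sure screening property

## 1. Introduction

Survival studies often record far more covariates than patients, and since Fan and Lv (2008) it has been customary to begin by screening them. Zhao and Li (2012) used marginal Cox models for this purpose, while Song et al. (2014) and Zhou and Zhu (2017) used inverse probability weights. Liu and Chen (2020) combined quantile correlation with the redistribution-of-mass weights of Portnoy (2003) and averaged over quantile levels. All these corrections presuppose non-informative censoring. Patients, however, often leave a study because of their health. The survival distribution is then not identified (Tsiatis 1975), and it is unclear whether the data determine the set of active features at all.

Several remedies are known in low dimensions. Zheng and Klein (1995) and Rivest and Wells (2001) took the copula as known. Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024) used parametric copulas, as did Emura and Chen (2016) for gene selection. Heckman and Honoré (1989) and Lee (2006) imposed regression structure on the margins. Willems, Beyhum, and Van Keilegom (2025) derived bounds.

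Four papers are closest to this one. Lo and Wilke (2017) studied an unknown covariate-free copula with unspecified margins, and identified the signs of covariate effects over part of the time axis. Shih, Lo, and Wilke (2026) identified ratios of effects of covariates known to be excluded from the other risk. Hiabu, Lo, and Wilke (2023) and Tedesco (2026) combined known exclusion restrictions with an Archimedean copula. Under those stronger assumptions they recover the margins themselves. In a screening problem, however, the exclusion restrictions are what we are trying to find.

In this article we show that they can be found from the data. For smooth nondegenerate models with continuous covariates and a covariate-free copula, two explanations of the same data either agree on all quantile effects or exclude disjoint sets of relevant features. This gives a majority rule, which applies even when every active feature also affects censoring. We prove that the rule is sharp, that its failures are exceptional among infinitely smooth models with a feature affecting only censoring, and that it is stable enough for sure screening. For monotone models with single-index censoring and a known covariate density, it leads to a simple method: choose the redistribution weight that makes the selected set smallest. Majority rules are familiar from linear models with invalid instruments (Han 2008; Kang et al. 2016), and we borrow that idea. Here the unknown is a function, and a feature may be excluded from either of two times.

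Section 2 gives the identification results and the model-free procedure. Section 3 gives the marginal procedure and its optimality. Section 4 contains worked examples and Section 5 a discussion. All proofs are in the appendix.

## 2. Quantile effect based screening approach

Let $T$ and $C$ be the survival and censoring times. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=T\wedge C$, $\delta=I(T\le C)$, and $X$ has a positive density on an open box $\mathcal X\subset\mathbb R^p$. A *model* is a triple $(K,S,G)$ with

$$P(T>t,\ C>c\mid X=x)=K\{S(t|x),G(c|x)\},\tag{1}$$

where $K$ is a copula and $S,G$ are conditional survival functions. Two models are *equivalent* if they give the same law of $(Y,\delta,X)$.

The active set $\mathcal M$ consists of the features on which $S$ depends, and $\mathcal N$ consists of those on which $G$ depends. Features in $\mathcal R=\mathcal M\cup\mathcal N$ are *relevant*, those in $\mathcal M\cap\mathcal N$ are *shared*, and those in $\mathcal E=\mathcal R\setminus(\mathcal M\cap\mathcal N)$ are *exclusive*.

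Write $\partial_k=\partial/\partial x_k$, and let $S_t,G_t,K_1,K_2,K_{12}$ denote partial derivatives. The observed law determines

$$H=K(S,G),\qquad f_1=-K_1S_t,\qquad f_2=-K_2G_t,\qquad D_k=\partial_kH,$$

all regarded as functions of $(t,x)$. Here $H$ is the conditional survival function of $Y$, and $f_1,f_2$ are its sub-densities on $\{\delta=1\}$ and $\{\delta=0\}$. Two quantities that are not directly observed are

$$w_k=-\partial_kS/S_t,\qquad \kappa=K_{12}S_tG_t.$$

If $Q_\tau(x)$ is the conditional $\tau$th quantile of $T$, then $\partial_kQ_\tau(x)=w_k(Q_\tau(x),x)$. Thus $w_k$ is the *quantile effect* of $X_k$, and $k\in\mathcal M$ exactly when $w_k\not\equiv0$. The function $\kappa$ is the conditional density of $(T,C)$ at $(t,t)$.

Lemma 2 in the appendix shows that $a_k=f_1w_k$ is the unique solution of

$$\partial_ta_k+\kappa\Big(\frac1{f_1}+\frac1{f_2}\Big)a_k=\frac{\kappa D_k}{f_2}-\partial_kf_1,\qquad a_k(0+,x)=0,\tag{2}$$

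and that

$$\kappa D_k=f_2\,\partial_kf_1\quad(k\notin\mathcal M),\qquad \kappa D_k=f_1\,\partial_kf_2\quad(k\notin\mathcal N).\tag{3}$$

By (2), the copula enters all $p$ quantile effects only through $\kappa$. By (3), each relevant feature proposes two candidates for $\kappa$. At most one of them can be nonnegative throughout, so each feature casts at most one vote. Every exclusive feature votes for the truth.

For screening, take $\mathcal X=(0,1)^p$ and scale time so that the period of interest is $(0,1)$. Our screening index is

$$\omega_k=\|w_k\|_1=\int_{\mathcal X}\int_0^1|w_k(t,x)|\,dt\,dx.$$

It vanishes if and only if $X_k$ has no effect on $S$ during that period.

To estimate it, let $\mathcal P$ be the class of models satisfying Conditions (C1) and (C3) below, and put

$$\epsilon_n=n^{-\alpha/(2\alpha+d+1)}+\sqrt{\log p/n}.$$

Fix a maximal subset of $\mathcal P$ whose pairs of sub-densities are $\epsilon_n$-separated in the supremum norm on $(0,1)\times\mathcal X$. From this finite set choose a model whose sub-densities $(g_1,g_2)$ minimize

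$$\sum_{i=1}^n\Big\{\int_0^1(g_1^2+g_2^2)(t|X_i)\,dt-2g_{2-\delta_i}(Y_i|X_i)I(Y_i<1)\Big\}.\tag{4}$$

Let $\hat w_k$ be its quantile effects and $\hat\omega_k=\|\hat w_k\|_1$.

We use the following conditions.

(C1) $K$ is twice continuously differentiable on $(0,1)^2$, with $K_{12}>0$. The functions $S,G$ are twice continuously differentiable on $(0,\infty)\times\mathcal X$ and decrease from 1 to 0, with $S_t,G_t<0$. For each $x$, their gradients in $x$ tend to zero as $t\downarrow0$.

(C2) For every $k\in\mathcal R$, $D_k\neq0$ almost everywhere.

(C3) $\mathcal X=(0,1)^p$, $|\mathcal R|\le d$ and $|\mathcal M\cap\mathcal N|\le m$, where $2m<d\le p$. Any $2d$ or fewer covariates have joint density at least $1/L$. On $(0,1)\times\mathcal X$ we have $\kappa\le L$ and $f_1,f_2\ge1/L$, and the partial derivatives of $f_1,f_2$ of orders $0,\dots,\alpha$ are continuous and bounded by $L$. Here $\alpha\ge2$ is an integer.

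Condition (C1) imposes no parametric, Archimedean or index structure, and it allows an unbounded copula density. Condition (C2) concerns only the observed law. Condition (C3) is needed only for estimation.

Our first theorem describes how equivalent models can differ.

**Theorem 1.** *(a) Consider two equivalent models satisfying (C1) and (C2), the second marked by tildes. Either $\mathcal E\cap\tilde{\mathcal E}=\emptyset$, or*

$$\tilde{\mathcal M}=\mathcal M,\qquad\tilde{\mathcal N}=\mathcal N,\qquad\tilde w_k=w_k\ \text{ for all }k,\qquad \tilde Q_{\phi(\tau)}(x)=Q_\tau(x)\ \text{ for all }\tau,x,\tag{5}$$

*where $\phi$ is an increasing bijection of $(0,1)$. In particular, (5) holds whenever fewer than half of the relevant features are shared in each model.*

*(b) Let $\mathcal X=(0,1)^p$. For any partition of a set $\mathcal R\subset\{1,\dots,p\}$ into nonempty blocks $\mathcal E_1,\dots,\mathcal E_J$, there are $J$ equivalent models satisfying (C1) and (C2), the $l$th of which has $\mathcal N=\mathcal R$ and $\mathcal M=\mathcal R\setminus\mathcal E_l$.*

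With two blocks of equal size, part (b) gives equivalent models in which exactly half of the relevant features are shared and the active sets are disjoint. The threshold is therefore sharp. Beyond it the ambiguity remains limited. By part (a), equivalent models with at most $m<|\mathcal R|$ shared features have at most $|\mathcal R|/(|\mathcal R|-m)$ different active sets.

The next theorem shows that the examples in part (b) are exceptional. Call a model *smooth* if it satisfies (C1) and $K,S,G$ are infinitely differentiable on their open domains.

**Theorem 2.** *Let $\mathcal X$ be bounded, let $(K,S,G)$ be smooth, and let $\mathcal A\supset\mathcal R$ have $d\ge2$ elements. Let $P_\theta(v,x_{\mathcal A})$ be the polynomial of total degree at most $3d+3$ with coefficient vector $\theta$, and put*

$$G_\theta=G+G(1-G)P_\theta(G,x_{\mathcal A}).$$

*For Lebesgue almost every $\theta$ near zero, each smooth model equivalent to $(K,S,G_\theta)$ either has active set $\mathcal A$, or has active set $\mathcal M$ and the true quantile effects.*

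Thus, in this generic sense, a single feature in $\mathcal A\setminus\mathcal M$ makes $\mathcal M$ the unique smallest active set compatible with the data.

We turn to sure screening. Let $|D|_{(2m+1)}$ be the $(2m+1)$th largest of $|D_1|,\dots,|D_p|$. The strength of the majority is measured by

$$\mu(\eta)=\operatorname{Leb}\{(t,x)\in(0,1)\times\mathcal X:\ |D|_{(2m+1)}(t,x)<\eta t\}.$$

**Theorem 3.** *Under (C1) and (C3), with probability at least $1-\exp(-n\epsilon_n^2)$,*

$$\max_{1\le k\le p}\|\hat w_k-w_k\|_1\le r_n:=c_1\inf_{0<\eta\le1}\big\{\epsilon_n^{1-1/\alpha}/\eta+\mu(\eta)\big\},$$

*where $c_1$ depends only on $d,\alpha,L$. If also $\min_{k\in\mathcal M}\omega_k>2r_n$, then $\{k:\hat\omega_k>r_n\}=\mathcal M$ on the same event.*

Suppose that the model and the constants in (C3) stay fixed while irrelevant features are added, that (C2) holds, and that $|\mathcal R|>2m$. Then $\mu(\eta)\to0$ as $\eta\downarrow0$, so $r_n\to0$ whenever $\log p=o(n)$. If $\mu(\eta_0)=0$ for some fixed $\eta_0>0$, then $r_n=O(\epsilon_n^{1-1/\alpha})$.

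## 3. Redistribution based marginal screening approach

Procedure (4) is an exhaustive search, and it requires sparse censoring. Both drawbacks disappear when censoring follows a single index and the covariate density $\pi$ is known.

As in Liu and Chen (2020), we weight the indicator that $Y$ lies below a quantile, with weight one for a failure and a weight $\varpi\in[0,1]$ for a censored observation. We use the quantiles of $Y$ and treat $\varpi$ as a free number. Averaging over the quantile level gives $\{\delta+\varpi(1-\delta)\}\psi(Y)$, where $\psi(y)=P(Y\ge y)$. With the score vector $Z=-\nabla\log\pi(X)$, define

$$v_k(\varpi)=E[Z_k\{\delta+\varpi(1-\delta)\}\psi(Y)],\qquad \hat v_k(\varpi)=\frac1n\sum_{i=1}^nZ_{ik}\{\delta_i+\varpi(1-\delta_i)\}\hat\psi(Y_i),$$

where $\hat\psi$ is the empirical version of $\psi$. For a threshold $\lambda$, set

$$\hat\varpi\in\operatorname*{argmin}_{0\le\varpi\le1}\#\{k:|\hat v_k(\varpi)|>\lambda\},\qquad \hat{\mathcal M}=\{k:|\hat v_k(\hat\varpi)|>\lambda\}.\tag{6}$$

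Each set $\{\varpi:|\hat v_k(\varpi)|\le\lambda\}$ is an interval, and $\hat\varpi$ is a point covered by the most intervals. Windmeijer et al. (2021) select instruments in a similar way. The total cost is $O(np+n\log n+p\log p)$, and the procedure is invariant to increasing transformations of time.

The following conditions replace (1) and (C1)–(C3).

(C4) $T=\mathsf t(X_{\mathcal M},U)$ and $C=\mathsf c(\gamma^\top X,U)$, where $U$ is a latent variable of any dimension, independent of $X$. The function $\mathsf c$ is nondecreasing in its first argument. For each $k\in\mathcal M$, $\mathsf t$ is either everywhere nondecreasing or everywhere nonincreasing in $x_k$.

(C5) $\pi$ is positive and continuously differentiable on $\mathbb R^p$, and $E\exp(|Z_k|/L)\le2$ for all $k$.

(C6) For some $q\ge1$ with $2q+1\le p$ and some $\Gamma\ge1$, we have $|\mathcal M|\le q$, $|\gamma|_{(2q+1)}>0$ and $\max_{k\in\mathcal M}|\gamma_k|\le\Gamma|\gamma|_{(2q+1)}$.

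Under (C4), the two times may depend on each other arbitrarily through $U$. Condition (C6) is a quantitative majority rule, and it allows all $p$ entries of $\gamma$ to be nonzero. The procedure uses none of $\mathsf t,\mathsf c,\gamma,q,\Gamma$.

Let $T^{k,\varepsilon}$ be the survival time after adding $\varepsilon$ to $X_k$, with $U$ unchanged. The signal of $X_k$ is

$$\sigma_k=\Big|\frac d{d\varepsilon}E\,\psi(T^{k,\varepsilon}\wedge C)\big|_{\varepsilon=0}\Big|.$$

This is the rate at which $X_k$ moves the expected rank of the observed time when the censoring time is held fixed. The proof of Theorem 4 shows that the derivative exists.

**Theorem 4.** *Assume (C4)–(C6).*

*(a) There is $\varpi^*\in[0,1]$ such that $v_k(\varpi^*)=0$ for all $k\notin\mathcal M$ and $|v_k(\varpi^*)|\ge\sigma_k$ for all $k\in\mathcal M$.*

*(b) Let $\log p\le n$ and $\lambda=c_0L\sqrt{\log p/n}$, with $c_0$ a sufficiently large absolute constant. With probability at least $1-1/p$, the set $\hat{\mathcal M}$ has at most $|\mathcal M|$ elements and contains every $k$ with $\sigma_k>4\Gamma\lambda$. If $\min_{k\in\mathcal M}\sigma_k>4\Gamma\lambda$, then $\hat{\mathcal M}=\mathcal M$ on this event.*

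The required signal is of the best possible order, including the factor $\Gamma$.

**Theorem 5.** *Let $X\sim N(0,I_p)$, $n\ge2$, $q\ge1$, $p\ge4q$, $\Gamma\ge1$ and $q\Gamma^2\log p\,\log n\le n$. For every estimator $\check{\mathcal M}$ there is a distribution satisfying (C4)–(C6) with $L=2$ and $|\mathcal M|=q$ such that*

$$\min_{k\in\mathcal M}\sigma_k\ge\frac{\Gamma}{1400}\sqrt{\frac{\log p}n},\qquad P(\mathcal M\subset\check{\mathcal M},\ |\check{\mathcal M}|<2q)\le\frac23.$$

## 4. Examples

The following examples are analytic; no simulations are reported.

**Example 1.** Let $X$ be uniform on $(0,1)^p$. Take disjoint nonempty blocks with $|\mathcal E_1|<|\mathcal E_2|$, and let $z_l$ be the mean of the coordinates in $\mathcal E_l$. Put

$$H=e^{-2t-(1-e^{-t})(z_1+z_2)},\qquad f_1=e^{-2t-(1-e^{-t})(z_1+2z_2)}.$$

By the proof of Theorem 1(b), this law arises from a Clayton copula with active set $\mathcal E_1$, and also from conditional independence with active set $\mathcal E_2$. Suppose the Clayton model is true. Any method that recovers the active set consistently under conditional independence then misses every active feature and selects only inactive ones. In contrast, Theorem 3 applies with $m=|\mathcal E_1|$ and $d=|\mathcal E_1|+|\mathcal E_2|$. Moreover, $\mu(\eta)=0$ for $\eta\le e^{-4}/(2d)$.

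This example also shows that $\phi$ cannot be removed from (5). Write $T=S^{-1}(U_1|X)$ and $C=G^{-1}(U_2|X)$ with $(U_1,U_2)\sim K$. Here $G\le S$, so a subject with $U_2>U_1$ is censored for every $x$. A small smooth transfer of probability in the $u_1$ direction, inside a square contained in $\{u_2>u_1\}$, changes $S$. It preserves (C1), $\mathcal M$, $\mathcal N$ and the observed law.

**Example 2.** Let $X\sim N(0,\Sigma)$ with known $\Sigma=(0.6^{|i-j|})$, the design used by Liu and Chen (2020). Let

$$\log T=\sum_{k\in\mathcal M}g_k(X_k)+\varepsilon_1,\qquad\log C=\gamma^\top X+\varepsilon_2,$$

where the $g_k$ are monotone and $(\varepsilon_1,\varepsilon_2)$ is independent of $X$ with an arbitrary joint law. Then (C4) holds, and (C5) holds with $Z=\Sigma^{-1}X$ and $L=3$. If $\gamma$ has more than $2|\mathcal M|$ nonzero entries, all of comparable size, then $\Gamma=O(1)$. Signals of order $\sqrt{\log p/n}$ then suffice, even if more than $n$ features affect censoring.

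## 5. Discussion

Sparsity is usually assumed in order to make estimation possible in high dimensions. Our results show that it can also replace non-informative censoring as the assumption that identifies the active set. It remains an assumption: as Example 1 shows, the data cannot exclude an explanation in which most relevant features are shared.

Section 2 requires continuous covariates and a covariate-free copula, and we do not claim that the rate in Theorem 3 is optimal. The optimality in Section 3 refers to the class (C4)–(C6), whose members need not satisfy (C1). Extensions to discrete features, and to dense censoring with an unknown covariate density, remain open.

## Appendix: Proofs of the theorems

**Lemma 1.** *Let $e$ be continuously differentiable for $t>0$, with $e(0+)=0$ and $e'+\rho e=g$, where $\rho\ge0$. Then $|e(t)|\le\int_0^t|g|$.*

*Proof.* For $\varepsilon>0$, the derivative of $(e^2+\varepsilon)^{1/2}$ is $(eg-\rho e^2)(e^2+\varepsilon)^{-1/2}\le|g|$. Integrate and let $\varepsilon\downarrow0$. No bound on $\rho$ is needed. ∎

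**Lemma 2.** *Under (C1), $a_k=f_1w_k$ is the unique solution of (2), and (3) holds. Also*

$$\partial_tD_k=-\partial_kf_1-\partial_kf_2,\qquad D_k(0+,x)=0,\tag{7}$$

*and $\mathcal R$ is exactly the set of features on which $(f_1,f_2)$ depends.*

*Proof.* The first derivatives of a copula lie in $[0,1]$, and $K_{12}>0$ makes them positive on $(0,1)^2$. Hence $f_1,f_2>0$. We have $a_k=K_1\partial_kS$. Put $b_k=K_2\partial_kG$, so that $a_k+b_k=D_k$. Both terms tend to zero as $t\downarrow0$. Together with $H_t=-f_1-f_2$, this gives (7).

Differentiation yields

$$\partial_ta_k=(K_{11}S_t+K_{12}G_t)\partial_kS+K_1\partial_kS_t,$$
$$\partial_kf_1=-(K_{11}\partial_kS+K_{12}\partial_kG)S_t-K_1\partial_kS_t.$$

Adding these,

$$\partial_ta_k+\partial_kf_1=K_{12}(G_t\partial_kS-S_t\partial_kG)=\kappa(b_k/f_2-a_k/f_1).$$

Substituting $b_k=D_k-a_k$ gives (2), and Lemma 1 gives uniqueness. If $k\notin\mathcal M$, then $a_k=0$ and the first identity in (3) follows. The second follows by exchanging $T$ and $C$.

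Finally, suppose that $(f_1,f_2)$ does not depend on $x_k$. Then $D_k=0$ by (7) and $a_k=0$ by uniqueness. Hence $b_k=0$ and $k\notin\mathcal R$. The converse is immediate. ∎

**Proof of Theorem 1.** (a) By continuity, equivalent models have the same $f_1,f_2$ and $D_k$ everywhere. By Lemma 2 they have the same $\mathcal R$.

For $j\in\mathcal R$, consider two properties of the observed law:

$$\text{(i) } D_j\partial_jf_1\ge0\text{ everywhere};\qquad\text{(ii) } D_j\partial_jf_2\ge0\text{ everywhere}.$$

If both held, (7) would give $\partial_tD_j^2\le0$ and hence $D_j\equiv0$, contradicting (C2). By (3), $j\notin\mathcal M$ implies (i) and $j\notin\mathcal N$ implies (ii). The same is true in the second model.

Now let $j\in\mathcal E\cap\tilde{\mathcal E}$. It follows that either $j\notin\mathcal M\cup\tilde{\mathcal M}$ or $j\notin\mathcal N\cup\tilde{\mathcal N}$. In both cases (3) gives $(\kappa-\tilde\kappa)D_j=0$. By (C2) and continuity, $\kappa=\tilde\kappa$. Uniqueness in (2) then gives $a_k=\tilde a_k$, and so $b_k=\tilde b_k$, for every $k$. This proves the first three equalities in (5).

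The derivative of $x\mapsto\tilde S(Q_\tau(x)|x)$ in $x_k$ is $\tilde S_t(w_k-\tilde w_k)=0$. This function is therefore a constant $1-\phi(\tau)$, and $\phi$ is an increasing bijection by (C1). This proves (5). If fewer than half of the relevant features are shared in each model, then $\mathcal E$ and $\tilde{\mathcal E}$ each contain more than half of $\mathcal R$, so they intersect.

(b) Let $z_j$ be the mean of the coordinates in $\mathcal E_j$, and let $g(t)=1-e^{-t}$. Define

$$H=\exp\Big\{-2t-g(t)\sum_{j=1}^Jz_j\Big\},\qquad f_1=\exp\Big\{-2t-g(t)\sum_{j=1}^Jjz_j\Big\},\qquad f_2=-H_t-f_1.$$

Then $e^{-J^2}H\le f_1\le H\le f_2$. For $l=1,\dots,J$, put $\varphi_l(u)=\int_u^1v^{-l}dv$ and

$$K^{(l)}(u,v)=\varphi_l^{-1}\{\varphi_l(u)+\varphi_l(v)\}.$$

This is the independence copula for $l=1$ and a Clayton copula for $l\ge2$. Following the formula of Rivest and Wells (2001), define the margins by

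$$\varphi_l(S^{(l)})=\int_0^tf_1H^{-l},\qquad\varphi_l(G^{(l)})=\int_0^tf_2H^{-l}.$$

The integrands are smooth up to $t=0$ and bounded away from zero, so (C1) holds. The two integrals sum to $\varphi_l(H)$, so $K^{(l)}(S^{(l)},G^{(l)})=H$. Moreover,

$$-K_1^{(l)}S_t^{(l)}=-\varphi_l'(S^{(l)})S_t^{(l)}/\varphi_l'(H)=f_1.$$

The $J$ models are therefore equivalent. Condition (C2) holds because $D_k<0$ for $k\in\mathcal R$.

The function $f_1H^{-l}=\exp\{2(l-1)t-g(t)\sum_j(j-l)z_j\}$ depends on $z_j$ exactly when $j\ne l$. Hence $\mathcal M=\mathcal R\setminus\mathcal E_l$. At $t=0$ we have $f_2H^{-l}=1+\sum_jz_j$, so $\mathcal N=\mathcal R$. ∎

**Proof of Theorem 2.** We count Taylor coefficients, as in the classical argument of Hilbert on superpositions of functions.

For small $\theta$, the map $v\mapsto v+v(1-v)P_\theta(v,x_{\mathcal A})$ fixes 0 and 1 and has derivative in $[1/2,3/2]$. Thus $(K,S,G_\theta)$ is a smooth model. By Lemma 2, all equivalent models depend on $x$ only through $x_{\mathcal A}$. Write $z=(t,x_{\mathcal A})$ and $r=3d+3$.

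Call $\theta$ *bad for* $k\in\mathcal A$ if some equivalent smooth model has $k\notin\tilde{\mathcal M}$ and $\tilde\kappa(z_0)\ne\kappa_\theta(z_0)$ at some point $z_0$. By uniqueness in (2), it suffices to show that for each $k$ the bad values form a null set.

The map $(u,v)\mapsto(u,K(u,v))$ is a diffeomorphism from $(0,1)^2$ onto $\{(u,h):0<h<u<1\}$. Define a smooth function $\Psi$ on this set by $\Psi(u,K(u,v))=K_1(u,v)$, so that $\Psi_h=K_{12}/K_2$. Define $\tilde\Psi$ likewise, and put

$$F(z,h)=\tilde S_t(z)\tilde\Psi(\tilde S(z),h)-S_t(z)\Psi(S(z),h).$$

Since the two models have the same $H=H_\theta$, $f_1$ and $f_2$,

$$F(z,H_\theta(z))=0,\qquad F_h(z,H_\theta(z))=(\kappa_\theta-\tilde\kappa)/f_2.$$

The last expression is nonzero at $z_0$.

Let the vector $\xi$ list $z_0$, $h_0=H_\theta(z_0)$, the derivatives of $\tilde S$ of orders $0,\dots,r+1$ at $z_0$, and those of $\tilde\Psi$ of orders $0,\dots,r$ at $(\tilde S(z_0),h_0)$. Since $\tilde S$ does not depend on $x_k$, it has only $d$ arguments. Using $d\ge2$,

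$$\dim\xi=d+2+\binom{r+d+1}{d}+\binom{r+2}2\le3\binom{r+d+1}d<\binom{r+d+1}{d+1}=\dim\theta.$$

Implicit differentiation expresses the derivatives of $H_\theta$ at $z_0$, up to order $r$, as smooth functions of $\xi$. These functions are defined on the open set of $\xi$ where $0<h_0<S(z_0)$ and $F_h\neq0$.

Inverting $K(S,\cdot)$ gives the corresponding derivatives of $G_\theta$, and hence those of $P_\theta=(G_\theta-G)/\{G(1-G)\}$ in the coordinates $(G,x_{\mathcal A})$. A polynomial of degree at most $r$ equals its Taylor polynomial of order $r$. Therefore $\theta=\Upsilon_k(\xi)$ for a smooth map $\Upsilon_k$ that depends only on $K,S,G,\mathcal A$ and $k$. Its domain has smaller dimension than its target, so its image is Lebesgue null. ∎

**Proof of Theorem 3.** Here $\lesssim$ hides constants depending only on $d,\alpha,L$, and $0<t<1$.

*Step 1: stability of $\kappa$.* For a second model in $\mathcal P$, put

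$$\Delta=\sum_{i=1}^2\Big\{|f_i-\tilde f_i|+\sum_{k=1}^p|\partial_k(f_i-\tilde f_i)|\Big\},\qquad\bar\Delta(t,x)=\int_0^t\Delta(u,x)\,du.$$

By (7), $|D_k-\tilde D_k|\le\bar\Delta$ and $|D_k|+|\tilde D_k|\lesssim t$. By (2) and Lemma 1, $|\tilde a_k|\lesssim t$.

Let $j$ be shared in neither model. If $j\notin\mathcal M\cup\tilde{\mathcal M}$ or $j\notin\mathcal N\cup\tilde{\mathcal N}$, subtracting the two versions of (3) gives

$$|\kappa-\tilde\kappa|\,|D_j|\lesssim\Delta+\bar\Delta.\tag{8}$$

If $j\notin\mathcal M$ and $j\notin\tilde{\mathcal N}$, then (3) and (7) give

$$\big|\partial_tD_j+(\kappa/f_2+\tilde\kappa/\tilde f_1)D_j\big|\lesssim\Delta+\bar\Delta.$$

Lemma 1 yields $|D_j|\lesssim\bar\Delta$, and (8) follows because $\kappa,\tilde\kappa\le L$. The remaining case is symmetric.

At most $2m$ features are shared in at least one of the models. At each point, (8) therefore holds with $|D|_{(2m+1)}$ in place of $|D_j|$. For $0<\eta\le1$ we obtain

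$$t|\kappa-\tilde\kappa|\lesssim(\Delta+\bar\Delta)/\eta+I\{|D|_{(2m+1)}<\eta t\}.\tag{9}$$

*Step 2: stability of the quantile effects.* Let $e=a_k-\tilde a_k$ and $\nu=1/f_1+1/f_2$. Subtracting the two versions of (2),

$$\partial_te+\kappa\nu e=\Big(\frac{\kappa D_k}{f_2}-\frac{\tilde\kappa\tilde D_k}{\tilde f_2}\Big)-(\kappa\nu-\tilde\kappa\tilde\nu)\tilde a_k-\partial_k(f_1-\tilde f_1).$$

The right side is $\lesssim t|\kappa-\tilde\kappa|+\Delta+\bar\Delta$ in absolute value. Also $|w_k-\tilde w_k|\lesssim|e|+\Delta$. Lemma 1 and (9) give

$$\|w_k-\tilde w_k\|_1\lesssim\|\Delta\|_1/\eta+\mu(\eta).\tag{10}$$

Each $f_i-\tilde f_i$ depends on $t$ and at most $2d$ covariates. On a unit cube of fixed dimension, the interpolation inequality

$$\|g\|_{W^{1,1}}\lesssim\|g\|_1^{1-1/\alpha}\|g\|_{W^{\alpha,1}}^{1/\alpha}$$

holds (Adams and Fournier 2003, Theorem 5.2). Write $\|g\|_P^2=E\int_0^1(g_1^2+g_2^2)(t|X)\,dt$ for a pair $g=(g_1,g_2)$. The derivative bounds and the lower bound on the covariate densities imply

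$$\|\Delta\|_1\lesssim\|f-\tilde f\|_P^{1-1/\alpha}.\tag{11}$$

*Step 3: estimation of the observed law.* A $C^\alpha$ ball on $(0,1)^{d+1}$ has supremum-norm entropy $O(\epsilon^{-(d+1)/\alpha})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). The number $N$ of models searched in (4) thus satisfies

$$\log(2N)\lesssim1+\log p+\epsilon_n^{-(d+1)/\alpha}\lesssim n\epsilon_n^2.$$

Let $\ell_g$ be the summand in (4). The difference $\ell_g-\ell_f$ is bounded, has mean $\|g-f\|_P^2$, and has second moment $\lesssim\|g-f\|_P^2$. Bernstein's inequality and a union bound show that, with probability at least $1-\exp(-n\epsilon_n^2)$, all $N$ candidates satisfy

$$\Big|\frac1n\sum_{i=1}^n(\ell_g-\ell_f)(Y_i,\delta_i,X_i)-\|g-f\|_P^2\Big|\le\tfrac12\|g-f\|_P^2+c\,\epsilon_n^2,$$

where $c$ depends only on $d,\alpha,L$. Some candidate is within $\epsilon_n$ of $f$ in the supremum norm, so the minimizer satisfies $\|\hat f-f\|_P\lesssim\epsilon_n$. Combining this with (10) and (11) proves the bound. The last assertion follows from $|\hat\omega_k-\omega_k|\le r_n$ and $\omega_k=0$ for $k\notin\mathcal M$. ∎

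**Proof of Theorem 4.** (a) Define

$$W_0(t,c)=\psi(t)I(t\le c),\qquad W_1(t,c)=\psi(t\wedge c),\qquad W_\varpi=(1-\varpi)W_0+\varpi W_1,$$

so that $v(\varpi)=E\{ZW_\varpi(T,C)\}$. Since $\psi$ is nonnegative and nonincreasing, $W_0$ is nondecreasing in $c$ and $W_1$ is nonincreasing in $c$. Both $W_1$ and $W_0-W_1=-\psi(c)I(t>c)$ are nonincreasing in $t$.

For bounded measurable $\Phi$ and $h\in\mathbb R^p$,

$$E\Phi(X+\varepsilon h)-E\Phi(X)=-\int_0^\varepsilon\!\!\int\Phi(x)\,h^\top\nabla\pi(x-uh)\,dx\,du.$$

By (C5), $\nabla\pi$ is integrable, so the inner integral is continuous in $u$. The derivative at $\varepsilon=0$ is therefore $E\{h^\top Z\,\Phi(X)\}$, which is the score identity used by Stoker (1986). Hence $h^\top v(\varpi)$ is the derivative of $EW_\varpi(T,C)$ when $X$ is shifted in direction $h$, with $U$ and $\psi$ held fixed.

By (C6), there is $j\notin\mathcal M$ with $\gamma_j\ne0$. Put $b(\varpi)=v_j(\varpi)/\gamma_j$, and let $e_k$ be the $k$th unit vector. A shift in direction $e_j/\gamma_j$ leaves $T$ unchanged and does not decrease $C$. Thus $b(0)\ge0\ge b(1)$, and the affine function $b$ has a zero $\varpi^*\in[0,1]$.

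A shift by $\varepsilon(e_k-\gamma_ke_j/\gamma_j)$ leaves $C$ unchanged and turns $T$ into $T^{k,\varepsilon}$. Therefore

$$v_k(\varpi)=\gamma_kb(\varpi)+u_k(\varpi),\qquad u_k(\varpi)=\frac d{d\varepsilon}EW_\varpi(T^{k,\varepsilon},C)\Big|_{\varepsilon=0}.\tag{12}$$

For $k\notin\mathcal M$ we have $u_k\equiv0$. For $k\in\mathcal M$, monotonicity shows that $u_k(1)$ and $u_k(0)-u_k(1)$ cannot have opposite signs. Hence $|u_k(\varpi)|\ge|u_k(1)|=\sigma_k$ for every $\varpi\in[0,1]$. Taking $\varpi=\varpi^*$ proves (a).

(b) Apply Bernstein's inequality to the sub-exponential variables $Z_kW_0$, $Z_kW_1$ and $|Z_k|$, and the Dvoretzky–Kiefer–Wolfowitz inequality to $\hat\psi$. Replacing $\psi$ by $\hat\psi$ changes each empirical average by at most $\|\hat\psi-\psi\|_\infty\,n^{-1}\sum_i|Z_{ik}|$. Since $\log p\le n$, a union bound gives, for large $c_0$ and with probability at least $1-1/p$,

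$$\max_k|\hat v_k(\varpi)-v_k(\varpi)|\le\lambda\qquad(\varpi=0,1).$$

By linearity this holds for all $\varpi\in[0,1]$.

On this event no inactive feature exceeds the threshold at $\varpi^*$. The minimization in (6) then gives $|\hat{\mathcal M}|\le|\mathcal M|\le q$. So some $j'\notin\mathcal M\cup\hat{\mathcal M}$ has $|\gamma_{j'}|\ge|\gamma|_{(2q+1)}$. By (12),

$$|\gamma_{j'}b(\hat\varpi)|=|v_{j'}(\hat\varpi)|\le2\lambda.$$

For $k\in\mathcal M$, (C6) and (12) now give $|\hat v_k(\hat\varpi)|\ge\sigma_k-2\Gamma\lambda-\lambda$. This exceeds $\lambda$ when $\sigma_k>4\Gamma\lambda$. If all active features satisfy this inequality, the size bound forces $\hat{\mathcal M}=\mathcal M$. ∎

**Proof of Theorem 5.** Let $A_1=\{1,\dots,q\}$, $A_2=\{q+1,\dots,2q\}$ and $\varepsilon=(\Gamma/20)\sqrt{\log p/n}$. For $j>2q$, put

$$z_l=\varepsilon\sum_{k\in A_l}X_k,\qquad y_j=\varepsilon X_j/\Gamma,\qquad s=z_1+z_2+y_j=:\gamma^\top X.$$

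Let $U$ consist of a variable $\xi$, uniform on $(-1,1)$, and an independent choice of a row of the following table. In both models $T\in\{2,4\}$ and $C\in\{1,3\}$.

| Probability | Model $(1,j)$ | Model $(2,j)$ |
|---|---|---|
| $2/5$ | $C=3$; $T=2$ iff $\xi\le z_1$ | $C=3$; $T=2$ iff $\xi\le-z_2$ |
| $2/5$ | $T=4$; $C=3$ iff $\xi\le s$ | $T=2$; $C=3$ iff $\xi\le s$ |
| $1/5$ | $T=2$, $C=3$ | $T=4$, $C=3$ |

Model $(l,j)$ satisfies (C4)–(C6) with $\mathcal M=A_l$, and $\delta=I(Y=2)$.

Let $B=\{|z_1|,|z_2|,|y_j|\le1/4\}$. The three variances are at most $q\varepsilon^2\le1/(400\log n)$, so $nP(B^c)\le6n^{-11.5}<0.01$. On $B$, the conditional probabilities of $Y=1,2,3$ given $X$ in the two models are

$$\tfrac15(1-s,\ 2+z_1,\ 2+z_2+y_j)\quad\text{and}\quad\tfrac15(1-s,\ 2+z_1+y_j,\ 2+z_2).\tag{13}$$

In particular $\psi(2)-\psi(3)=P(Y=2)\ge3/20$. For $k\in A_l$,

$$\sigma_k=\frac\varepsilon5P(|z_l|<1)\{\psi(2)-\psi(3)\}\ge\frac{\varepsilon}{70},$$

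which is the required signal.

Let $P_{l,j}$ be the law obtained from (13) after clipping $z_1,z_2,y_j$ to $[-1/4,1/4]$, also inside $s$. This changes the law of the sample by at most $0.01$ in total variation. Setting $y_j=0$ in either clipped formula gives the same law $P_0$.

The density of $P_{l,j}$ with respect to $P_0$ is $1+\bar y_j\zeta_l$. Here $\bar y_j$ is the clipped value of $y_j$, and $\zeta_l$ is a function of $(z_1,z_2,Y)$ with $|\zeta_l|\le2$. Under $P_0$, the $\bar y_j$ are independent, symmetric, and independent of $\zeta_l$. The product of two such densities therefore has mean 1 for $j\ne j'$, and mean at most $1+\log p/(100n)$ for $j=j'$. Consequently

$$\chi^2\Big(\frac1{p-2q}\sum_{j>2q}P_{l,j}^n,\ P_0^n\Big)\le\frac{p^{1/100}-1}{p-2q}\le\frac1{50}.$$

Total variation is at most half the square root of the $\chi^2$ divergence. The two mixtures over $j$ of the original sample laws are thus within $2(0.01+0.071)<1/3$ of each other.

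The events $\{A_l\subset\check{\mathcal M},\ |\check{\mathcal M}|<2q\}$, $l=1,2$, are disjoint. Their probabilities under the respective mixtures therefore sum to at most $4/3$. Hence some model $(l,j)$ gives its event probability at most $2/3$. ∎
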